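# Margins, Conjugacy and Optimal Smoothed Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many matrix-vector products are needed to separate $n$ points of norm at most one that have margin $\rho$. The Perceptron uses $1/\rho^2$ and its smoothed version uses $\sqrt{\log n}/\rho$. Recent work gives $\rho^{-2/3}$ up to polylogarithmic factors, which leaves the role of $n$ open. We determine the answer up to a constant. For deterministic algorithms and every $n\ge\rho^{-2}$, it is $\min\{\rho^{-2},(\log n/\rho)^{2/3}\}$. The optimal algorithm crosses the smoothed Perceptron with conjugate gradients. It has no step sizes, runs on the Gram matrix of any kernel, certifies near-infeasibility, and is analyzed in a page.

Randomized algorithms turn out to be strictly faster. Starting the same algorithm from a random subspace replaces $\log n$ by $\sqrt{\log n}$, and we prove that $(\sqrt{\log n}/\rho)^{2/3}$ is the randomized complexity whenever $\rho^{-2}\le n\le\exp(\rho^{-1/4})$. At the top of this range the gap is polynomial: $\rho^{-5/6}$ against $\rho^{-3/4}$.

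## 1 Introduction

Let $x_1,\dots,x_n$ be points with labels $y_i\in\{\pm1\}$. Put $a_i=y_ix_i$, with $x_i$ replaced by its feature vector if a kernel is used. We assume $\|a_i\|\le1$ and write $A=[a_1,\dots,a_n]$. The primal problem asks for a *separator*, a vector $w$ with

$$A^\top w>\mathbf 0_n. \tag{1}$$

The dual problem asks for an *$\epsilon$-certificate*, a point $p$ of the probability simplex $\Delta_n$ with

$$\|Ap\|\le\epsilon. \tag{2}$$

The margin links the two:

$$\rho(A):=\max_{\|w\|\le1}\min_i\langle a_i,w\rangle=\min_{p\in\Delta_n}\|Ap\|. \tag{3}$$

The Perceptron, the Von-Neumann algorithm and their smoothed variants touch the data only through products $Ap$ and $A^\top w$. Let $\mathrm{Det}(n,\rho)$ and $\mathrm{Rand}(n,\rho)$ be the numbers of such queries that the best deterministic and randomized algorithms need to solve (1) when the margin is at least $\rho$.

The Perceptron's bound $1/\rho^2$ does not involve $n$. The smoothed kernel Perceptron of Ramdas and Peña (2014) has the bound $O(\sqrt{\log n}/\rho)$, which does. Their paper ends by asking how small the dependence on $n$ can be made. They observe that smoothing with the Gram semi-norm would remove $n$ altogether, if only that smoothing step could be computed.

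We find exactly how $n$ and $\rho$ interact. For $0<\rho\le 1/2$,

$$\mathrm{Det}(n,\rho)=\Theta\Big(\min\Big\{\frac1{\rho^2},\Big(\frac{\ln n}{\rho}\Big)^{2/3}\Big\}\Big)\qquad\text{if } n\ge\rho^{-2}, \tag{4}$$

$$\mathrm{Rand}(n,\rho)=\Theta\Big(\Big(\frac{\sqrt{\ln n}}{\rho}\Big)^{2/3}\Big)\qquad\text{if }\rho^{-2}\le n\le e^{\rho^{-1/4}}. \tag{5}$$

All hidden constants are absolute. Three consequences follow.

* No deterministic acceleration is free of $n$. Once $\ln n\ge\rho^{-2}$, the classical Perceptron is optimal, even among algorithms that process all points in every step.
* The smoothed rate $\sqrt{\ln n}/\rho$ is the geometric mean of the two terms in (4), with weights $1/4$ and $3/4$. It matches (4) only where those terms meet.
* Randomization helps, by a factor of order $(\ln n)^{1/3}$ throughout the range of (5).

### 1.1 Related Work

The Perceptron bound is due to Block (1962) and Novikoff (1962). The rate $\sqrt{\log n}/\rho$ goes back to Nemirovski (2004) and Nesterov (2005). It was put in Perceptron form by Soheili and Peña (2012), and obtained for certificates as well by Yu, Kılınç-Karzan and Carbonell (2014).

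Kornowski and Shamir (2025) formalized the query model and proved a deterministic lower bound of $\tilde\Omega(\rho^{-2/3})$. Karmarkar, O'Carroll and Sidford (2025) were the first to beat $1/\rho$. They then reached $\tilde O(\rho^{-2/3})$ deterministically (2026a), and used random embeddings to reduce the work at the same query count (2026b). Their deterministic method combines a proximal outer loop, a bisection search and an inner solver that learns a low-rank model of $A$. It also covers zero-sum games, which we do not treat. Diakonikolas and Kornowski (2026) mention a preprint, which we have not seen, reporting a randomized $\tilde\Omega(\epsilon^{-2/3})$ bound for matrix games.

These bounds all suppress powers of $\log n$, so they do not distinguish (4) from (5). We know of no earlier lower bound for this model that grows with $\log n$, and of no earlier separation between its deterministic and randomized complexities.

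We borrow several ideas. That each query should refine a low-rank model of $A$ is the insight of Karmarkar, O'Carroll and Sidford. Entropy projection onto all past constraints is the totally corrective update of Kivinen and Warmuth (1999). Our second-order term follows the analysis of the Prod algorithm by Cesa-Bianchi, Mansour and Stoltz (2007).

Our deterministic adversary builds $A$ from rank-one terms, as Kornowski and Shamir do, and picks them from sections of a box, as Diakonikolas and Kornowski do. What is new is a lopsided box on a slowly shrinking set of points. The randomized lower bound uses the hidden random matrix method of Braverman, Hazan, Simchowitz and Woodworth (2020).

### 1.2 Paper Outline

Sec. 2 fixes the model and lists the standard facts that we use. Sec. 3 presents the Conjugate Smoothed Perceptron and its primal and dual guarantees. Sec. 4 proves the matching lower bound, which gives (4).

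Sec. 5 analyzes the algorithm from a random start, and Sec. 6 proves the matching lower bound, which gives (5). Sec. 7 discusses limitations and open problems.

## 2 Linear Feasibility Problems and Queries

The points lie in $\mathbb R^d$. An algorithm knows $n$, $d$ and $\rho$. A *query* is any pair $(p,w)\in\mathbb R^n\times\mathbb R^d$, and its answer is $(Ap,A^\top w)$. Computation between queries is exact and is not counted.

$\mathrm{Det}(n,\rho)$ is the least $T$ such that, in every dimension, some deterministic algorithm making $T$ queries solves (1) whenever $\rho(A)\ge\rho$. $\mathrm{Rand}(n,\rho)$ is defined in the same way, with success probability at least $2/3$ on each such $A$.

**Remark.** A product with the signed Gram matrix $G=A^\top A$ costs two queries. Our lower bounds therefore also apply to kernel algorithms that work by multiplying with $G$.

### 2.1 Some Standard Facts

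Functions of vectors, such as $c^2$, $\sqrt p$ and $e^f$, act entrywise. Let

$$h(p)=\sum_ip_i\ln p_i+\ln n\ \in[0,\ln n],$$

and let $\mathrm{KL}$ denote relative entropy. For $p,q\in\Delta_n$ and $f\in\mathbb R^n$ we have the following.

* **(E1)** $\mathrm{KL}(p\|q)\ge\langle p,f\rangle-\ln\langle q,e^f\rangle$.
* **(E2)** $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|^2$.
* **(E3)** If $q$ minimizes $F=h+\langle f,\cdot\rangle$ over a closed convex subset of $\Delta_n$ that contains $p$, then $F(p)\ge F(q)+\mathrm{KL}(p\|q)$.

The first two follow from Jensen's inequality. The third is the Pythagorean inequality of Csiszár (1975).

A *Gaussian* matrix or vector has independent $N(0,1)$ entries. Secs. 5 and 6 need three facts about them.

* **(G1)** For a $k\times m$ Gaussian matrix with $m\le k$, each of the events $\sigma_{\min}<\sqrt k-\sqrt m-t$ and $\sigma_{\max}>\sqrt k+\sqrt m+t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
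* **(G2)** If a set has Gaussian measure at least $1/2$, the points at distance at least $t$ from it have measure at most $e^{-t^2/2}$ (see Ledoux, 2001).
* **(G3)** There are absolute constants $c_1,c_2>0$ such that an $s\times s$ Gaussian matrix satisfies $c_1\tau\sqrt s\le\Pr[\sigma_{\min}\le\tau]\le c_2\tau\sqrt s$ for $0<\tau\le1/\sqrt s$ (Edelman, 1988; Szarek, 1991).

## 3 Conjugate Smoothed Perceptron

The algorithm grows a subspace $V_t$, with orthogonal projector $P_t$. It has queried $A^\top v$ for a basis of $V_t$, so it knows every projected point $P_ta_i$. It takes a level $r\ge0$, and $r=0$ is all that (1) and (2) require. Until Sec. 5, $V_1=\{0\}$.

---

**Algorithm 1: Conjugate Smoothed Perceptron, $\mathrm{CSP}(r,V_1)$**

For $t=1,2,3,\dots$

1. Let $\mathcal P_t=\{p\in\Delta_n:\|P_tAp\|\le r\}$.
2. If $\mathcal P_t$ is empty, let $z$ be the shortest vector in $\mathrm{conv}\{P_ta_i\}$. Halt and return $w=z/\|z\|$.
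3. Let $p_t$ minimize $F_t(p):=h(p)+\sum_ip_i\|P_ta_i\|^2$ over $\mathcal P_t$.
4. Query $Ap_t$ and put $\gamma_t=\|(I-P_t)Ap_t\|$. If $\gamma_t=0$, halt and return $p_t$.
5. Put $v_t=(I-P_t)Ap_t/\gamma_t$, query $c_t=A^\top v_t$, and set $V_{t+1}=V_t+\mathbb Rv_t$.

After $T$ completed iterations, the dual candidate is
$$\bar p_T=\sum_{t\le T}\gamma_t^{-2}p_t\Big/\sum_{t\le T}\gamma_t^{-2}.$$

---

**Remark.** For $r=0$, the constraint in step 1 reads $p_s^\top Gp=0$ for all $s<t$. The iterates are thus conjugate directions in the sense of Hestenes and Stiefel (1952), and they are also probability vectors. The algorithm finds a separator when the simplex runs out of conjugate directions.

**Remark.** One product with $G$ per iteration suffices, because

$$\gamma_t^2=p_t^\top Gp_t-\sum_{s<t}\langle c_s,p_t\rangle^2,\qquad \gamma_tc_t=Gp_t-\sum_{s<t}\langle c_s,p_t\rangle c_s,$$

and $P_ta_i$ has coordinates $(c_s(i))_{s<t}$. The output is an explicit combination of the $a_i$. So the algorithm runs in any reproducing kernel Hilbert space.

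Our first lemma turns small residuals $\gamma_t$ into a certificate. Orthogonality gains a factor $\sqrt T$ over their average.

**Lemma 1 (Averaging).** After $T$ completed iterations,
$$\|A\bar p_T\|\le r+\Big(\sum_{t\le T}\gamma_t^{-2}\Big)^{-1/2}\le r+T^{-3/2}\sum_{t\le T}\gamma_t .$$

*Proof.* Write $Ap_t=P_tAp_t+\gamma_tv_t$ and $Z=\sum_t\gamma_t^{-2}$. The vectors $P_tAp_t$ have norm at most $r$, and so does their weighted average. The remaining part of $A\bar p_T$ is $Z^{-1}\sum_t\gamma_t^{-1}v_t$. It has norm $Z^{-1/2}$ because the $v_t$ are orthonormal. Finally, Hölder's inequality gives $T\le(\sum_t\gamma_t)^{2/3}Z^{1/3}$. ∎

The next lemma says that the residuals have a bounded sum, however long the algorithm runs. Each point has a budget $\sum_tc_t(i)^2\le1$. The second term of $F_t$ lets us use this budget even though the weights $p_t$ keep moving.

**Lemma 2 (Summability).** After $T$ completed iterations,
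$$\sum_{t<T}\mathrm{KL}(p_{t+1}\|p_t)\le\ln n+1\qquad\text{and}\qquad\sum_{t\le T}\gamma_t\le3\ln n+5 .$$

*Proof.* For $t<T$ put $D_t=F_{t+1}(p_{t+1})-F_t(p_t)$. Every $F_t$ takes values in $[0,\ln n+1]$, so $\sum_{t<T}D_t\le\ln n+1$. We have $\mathcal P_{t+1}\subseteq\mathcal P_t$ and $F_{t+1}(p)=F_t(p)+\langle p,c_t^2\rangle$. Hence (E3) gives

$$D_t\ge\mathrm{KL}(p_{t+1}\|p_t)+\langle p_{t+1},c_t^2\rangle. \tag{6}$$

This proves the first claim.

The entries of $c_t$ lie in $[-1,1]$. Apply (E1) to (6) with $f=-c_t^2$, and use $e^{-x}\le1-x/2$ on $[0,1]$:

$$D_t\ge-\ln\langle p_t,e^{-c_t^2}\rangle\ge\tfrac12\langle p_t,c_t^2\rangle. \tag{7}$$

Now let $t\ge2$. Since $Ap_{t-1}\in V_t$ and $v_t\perp V_t$,

$$\langle p_{t-1},c_t\rangle=0,\qquad\langle p_t,c_t\rangle=\gamma_t .$$

Apply (E1) with $f=\ln(1+c_t/2)$, for which $\langle p_{t-1},e^f\rangle=1$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

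$$\mathrm{KL}(p_t\|p_{t-1})\ge\tfrac12\gamma_t-\tfrac14\langle p_t,c_t^2\rangle. \tag{8}$$

By (6), (7) and (8), $\gamma_t\le2D_{t-1}+D_t$ for $2\le t\le T-1$. All $D_t$ are nonnegative, so these $\gamma_t$ sum to at most $3(\ln n+1)$. The remaining terms $\gamma_1$ and $\gamma_T$ are each at most $1$. ∎

Together, the two lemmas give the convergence rate.

**Theorem 1.** If CSP halts, it returns either a unit vector $w$ with $\min_i\langle a_i,w\rangle>r$, or a point $p\in\Delta_n$ with $\|Ap\|\le r$. If it completes $T$ iterations, then

$$\|A\bar p_T\|\le r+\min\Big\{\frac1{\sqrt T},\ \frac{3\ln n+5}{T^{3/2}}\Big\}. \tag{9}$$

In particular, if $r=0$ and $\rho(A)\ge\rho>0$, it returns a separator after at most
$$\min\Big\{\frac1{\rho^{2}},\Big(\frac{3\ln n+5}{\rho}\Big)^{2/3}\Big\}$$
completed iterations.

*Proof.* In step 2, $\|z\|>r$ because $\mathcal P_t$ is empty. Optimality of $z$ gives $\langle a_i,z\rangle=\langle P_ta_i,z\rangle\ge\|z\|^2$. A halt in step 4 means $Ap_t=P_tAp_t$, which has norm at most $r$.

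Inequality (9) follows from Lemmas 1 and 2 and from $\gamma_t\le1$. For the last claim, (3) rules out a halt in step 4 and gives $\|A\bar p_T\|\ge\rho$. ∎

### 3.1 Infeasible Problems and Maximum Margins

Theorem 1 does not assume separability. With $r=0$ and any data, $O((\ln n/\epsilon)^{2/3})$ iterations give either a separator or an $\epsilon$-certificate. Varying the level solves the maximum-margin problem at the same rate.

**Corollary 1.** For $n\ge2$ and $0<\epsilon\le1$, a total of $O(\min\{\epsilon^{-2},(\ln n/\epsilon)^{2/3}\})$ iterations gives $w$ with $\|w\|\le1$ and $p\in\Delta_n$ such that $\|Ap\|-\min_i\langle a_i,w\rangle\le\epsilon$.

*Proof.* Maintain $w$, $p$, $\lambda$ and $\delta$ with $\min_i\langle a_i,w\rangle\ge\lambda$ and $\|Ap\|\le\lambda+\delta$. Start with $w=0$, $\lambda=0$, $\delta=1$ and any $p$.

Run CSP with $r=\lambda+\delta/3$ until it halts or the last term of (9) is at most $\delta/3$. If it returns a new $w$, replace $\lambda$ by $r$. Otherwise it yields a new $p$ with $\|Ap\|\le\lambda+2\delta/3$. In both cases the invariant holds with $2\delta/3$ in place of $\delta$.

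Repeat until $\delta\le\epsilon$. For either bound in (9), the iteration counts form a geometric series dominated by its last term. ∎

## 4 A Lower Bound for Deterministic Algorithms

The adversary keeps a set of *survivors*, which are points orthogonal to every direction revealed so far. Each query removes roughly a $1/B$ fraction of them, so they last for about $B\ln n$ queries. The price is a factor $B$ in the margin.

**Lemma 3 (Survivors).** Let $T\ge1$ be an integer, let $B\ge2$, and let $n>T(T+1)4^{T/B}$. Every deterministic algorithm that makes $T$ queries in dimension $2T+2$ fails on some data set with margin at least $1/(2B\sqrt T)$.

*Proof.* Let $u_0=\mathbf 1_n$ and $I_0=\{1,\dots,n\}$. On receiving the $t$-th query $(q_t,w_t)$, choose a vertex $u_t$ of the polytope

$$\big\{u\in\mathbb R^n:\ u(i)=0\text{ for }i\notin I_{t-1},\quad 1-B\le u(i)\le1\text{ for }i\in I_{t-1},\quad u\perp\mathbf 1_n,q_1,\dots,q_t\big\}.$$

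This polytope contains $0$, so it has a vertex. Put

$$I_t=\{i\in I_{t-1}:u_t(i)=1\},\qquad c_t=\frac{u_{t-1}-u_t}{\sqrt2\,B}.$$

Choose a unit vector $v_t$ orthogonal to all $v_s$ and $w_s$ with $s<t$. Answer the query using the matrix $\sum_{s\le t}v_sc_s^\top$.

When the algorithm outputs $w$, put $u_{T+1}=0$ and define $c_{T+1}$ by the same formula. Choose a unit vector $v_{T+1}$ orthogonal to $v_1,\dots,v_T$, to $w_1,\dots,w_T$ and to $w$. The data set is

$$A=\sum_{s\le T+1}v_sc_s^\top .$$

*The answers agree with $A$.* For $s>t$, both $u_{s-1}$ and $u_s$ are orthogonal to $q_t$, so $c_s\perp q_t$. Also $v_s\perp w_t$. The terms added after query $t$ therefore do not change its answer.

*The points have norm at most one.* For each $i$, the sequence $u_0(i),\dots,u_{T+1}(i)$ consists of a run of ones, then one number $z\in[1-B,1]$, then zeros. Hence $\|a_i\|^2=((1-z)^2+z^2)/(2B^2)\le1$.

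*The margin is large.* Let $w^*=(T+1)^{-1/2}\sum_sv_s$. The sum of the $c_s$ telescopes, so for every $i$,
$$\langle a_i,w^*\rangle=\frac1{B\sqrt{2(T+1)}}\ge\frac1{2B\sqrt T}.$$

*The algorithm fails.* The numbers $1-u_t(i)$, for $i\in I_{t-1}$, are nonnegative and sum to $|I_{t-1}|$. So at most $|I_{t-1}|/B$ of these coordinates sit at the lower bound $1-B$. Since $u_t$ is a vertex, at most $t+1$ of them lie strictly between the bounds. Therefore
$$|I_t|\ge(1-1/B)|I_{t-1}|-(t+1).$$
Using $(1-1/B)^B\ge1/4$, we get $|I_T|\ge n4^{-T/B}-T(T+1)>0$. For $i\in I_T$, the point $a_i$ is a multiple of $v_{T+1}$, so $\langle a_i,w\rangle=0$. ∎

Choosing $B$ gives the first main result.

**Theorem 2.** Let $0<\rho\le1/2$, $n\ge\rho^{-2}$ and $\Gamma=\min\{\rho^{-2},(\ln n/\rho)^{2/3}\}$. Then
$$\Gamma/16\le\mathrm{Det}(n,\rho)\le8\Gamma .$$

*Proof.* An iteration of CSP costs two queries, and $3\ln n+5\le8\ln n$ for $n\ge4$. So Theorem 1 gives the upper bound.

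For the lower bound, we show that $T=\lfloor\Gamma/16\rfloor$ queries are not enough. This is clear if $T=0$. Otherwise put $B=1/(2\rho\sqrt T)$, which is at least $2$. Then $T/B=2\rho T^{3/2}\le(\ln n)/32$, so $4^{T/B}\le n^{1/20}$. Since $1/\rho\le\sqrt n$ and $\ln n\le2n^{1/5}$,
$$T(T+1)\le2T^2\le\frac{(\ln n)^{4/3}n^{2/3}}{128}<n^{14/15}.$$
Thus $T(T+1)4^{T/B}<n$, and Lemma 3 gives a failure at margin at least $\rho$. ∎

**Remark.** A solution of the maximum-margin problem with $\epsilon=\rho/2$ is a separator. So Corollary 1 is also optimal among deterministic algorithms when $n\ge\epsilon^{-2}$.

## 5 Conjugate Smoothed Perceptron from a Random Start

The adversary of Sec. 4 places the data orthogonally to the directions already queried. A data set fixed in advance cannot do this to random directions.

Throughout this section $n\ge2$, $\ell=\lceil\ln n\rceil+1$ and $J=64\ell$. The number $k$ is a multiple of $8J$ with $k\ge128J^2\ell$.

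---

**Algorithm 2: Randomly Started CSP, $\mathrm{RCSP}(k)$**

1. Draw a $k\times d$ Gaussian matrix $S$, and query $A^\top g$ for each row $g$ of $S$.
2. Run $\mathrm{CSP}(0,V_1)$ for at most $k$ iterations, where $V_1$ is the row space of $S$.

---

The proofs in Sec. 3 hold for any $V_1$. Since $r=0$, we now have $SAp_t=0$ and $Ap_t=\gamma_tv_t$.

The difficulty is that the $p_t$ depend on $S$, so we need a property of $S$ that holds for all weightings of the data at once. Asking $S$ to embed the span of every $k/4$ points is too much, since that would cost a factor of about $\ln n$ in the number of rows. The next lemma avoids this cost by allowing a few bad directions in each span.

**Lemma 4 (Few bad directions).** With probability at least $1-e^{-k/4}$, both of the following hold.

1. $\|Sa_i\|\le2\sqrt k$ for all $i$.
2. For every subspace $E$ spanned by at most $k/4$ of the points, the restriction of $S$ to $E$ has fewer than $J$ singular values below $\sqrt k/8$.

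*Proof.* By the standard tail bound for the norm of a Gaussian vector, part 1 fails with probability at most $ne^{-k/2}$.

Fix $E$. In an orthonormal basis of $E$, the restriction of $S$ is a Gaussian matrix with $k$ rows and at most $k/4$ columns. Let $\mathcal B$ be the set of matrices of this shape with $\sigma_{\min}\ge\sqrt k/4$. By (G1), $\mathcal B$ has measure at least $1-e^{-k/32}\ge1/2$.

The Frobenius distance between two matrices is at least the Euclidean distance between their ordered singular values (Mirsky, 1960). A matrix with $J$ singular values below $\sqrt k/8$ is therefore at distance at least $\sqrt{Jk}/8$ from $\mathcal B$. By (G2), this has probability at most $e^{-Jk/128}=e^{-k\ell/2}$.

There are at most $n^{k/4}\le e^{k\ell/4}$ nonzero subspaces $E$. The total failure probability is at most $ne^{-k/2}+e^{-k\ell/4}\le e^{-k/4}$. ∎

A few bad directions cannot hide many orthogonal vectors. We show this with Maurey's sampling argument (Pisier, 1981).

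**Lemma 5 (Orthogonal vectors in the kernel).** Assume the conclusions of Lemma 4. Let $z_1,\dots,z_{2J}\in\mathbb R^n$ be such that the vectors $Az_s$ are pairwise orthogonal and $SAz_s=0$ for all $s$. Then

$$\min_s\|Az_s\|\le\frac{46\,\beta}{\sqrt{kJ}},\qquad\text{where }\ \beta=\sum_{i=1}^n\Big(\sum_sz_s(i)^2\Big)^{1/2}.$$

*Proof.* Let $\gamma=\min_s\|Az_s\|$, and assume $\gamma>0$. Put $\xi_i=(z_s(i))_s\in\mathbb R^{2J}$. The matrix with columns $Az_s$ is $Y=\sum_ia_i\xi_i^\top$.

Draw $k/4$ independent indices, choosing $i$ with probability $\|\xi_i\|/\beta$. Let $\hat Y$ be the average of the matrices $\beta a_i\xi_i^\top/\|\xi_i\|$ over the sample. Then $\mathbb E\hat Y=Y$ and $\mathbb ES\hat Y=SY=0$. Bounding variances by second moments gives

$$\mathbb E\|\hat Y-Y\|_F^2\le\frac{4\beta^2}k,\qquad\mathbb E\|S\hat Y\|_F^2\le16\beta^2 .$$

Fix a sample for which

$$\|\hat Y-Y\|_F^2+\frac{64}k\|S\hat Y\|_F^2\le\frac{1028\,\beta^2}k .$$

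Let $E$ be the span of the sampled points. Let $E_0\subseteq E$ be spanned by the right singular vectors of $S|_E$ with singular value below $\sqrt k/8$, and let $Q$ project onto $E_0^\perp$. Every $y\in E$ satisfies $\|Qy\|^2\le(64/k)\|Sy\|^2$. The columns of $\hat Y$ lie in $E$, so

$$\|QY\|_F^2\le2\|\hat Y-Y\|_F^2+2\|Q\hat Y\|_F^2\le\frac{2056\,\beta^2}k .$$

On the other hand, the normalized columns of $Y$ are $2J$ orthonormal vectors. Their squared projections onto $E_0$ sum to at most $\dim E_0<J$. Hence $\|QY\|_F^2\ge\gamma^2J$, and $\sqrt{2056}<46$. ∎

We apply Lemma 5 to differences of consecutive iterates, over stretches of time in which the iterates barely move.

**Theorem 3.** For every $A$, with probability at least $1-e^{-k/4}$, $\mathrm{RCSP}(k)$ either halts with a separator or a $0$-certificate, or ends with

$$\|A\bar p_k\|\le\frac{2100\sqrt\ell}{k^{3/2}} .$$

It makes at most $3k$ queries. Consequently
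$$\mathrm{Rand}(n,\rho)=O\Big(\Big(\frac{\sqrt{\ln n}}\rho\Big)^{2/3}+\ln^3n\Big).$$

*Proof.* Assume the conclusions of Lemma 4, and suppose that $k$ iterations are completed. Put $\delta_t=\sqrt{p_{t+1}}-\sqrt{p_t}$. By Lemma 2 and (E2), $\sum_{t<k}\|\delta_t\|^2\le\ell$.

Cut the iterations into $k/(8J)$ blocks of $8J$ consecutive ones. For a block, let $\kappa$ be the sum of $\|\delta_t\|^2$ over those $t$ for which $t$ and $t+1$ both lie in the block. At least half of the blocks have $\kappa\le16J\ell/k$. Fix such a block. Sums over $t$ below run over this same set.

Let $\mu$ be the entrywise maximum of the vectors $\sqrt{p_t}$ in the block. It is bounded entrywise by the first of these vectors plus $\sum_t|\delta_t|$. Since $k\ge128J^2\ell$,

$$\|\mu\|\le1+\sum_t\|\delta_t\|\le1+\sqrt{8J\kappa}\le2 .$$

Split the block into $4J$ disjoint pairs $(2s-1,2s)$, and put $z_s=p_{2s}-p_{2s-1}$. The vectors
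$$Az_s=\gamma_{2s}v_{2s}-\gamma_{2s-1}v_{2s-1}$$
are pairwise orthogonal, lie in the kernel of $S$, and satisfy $\|Az_s\|\ge\gamma_{2s}$. Moreover $|z_s(i)|\le2\mu(i)|\delta_{2s-1}(i)|$. By Cauchy–Schwarz, any $2J$ of the $z_s$ have

$$\beta\le2\sum_i\mu(i)\Big(\sum_t\delta_t(i)^2\Big)^{1/2}\le2\|\mu\|\sqrt\kappa\le16\sqrt{J\ell/k}.$$

By Lemma 5, among any $2J$ of the pairs there is one with $\gamma_{2s}\le736\sqrt\ell/k$. So at least $2J$ of the $4J$ pairs satisfy this bound.

Summing over the good blocks, at least $k/8$ iterations have $\gamma_t\le736\sqrt\ell/k$. The first inequality of Lemma 1 now gives $\|A\bar p_k\|\le736\sqrt8\,\sqrt\ell/k^{3/2}$, and $736\sqrt8<2100$.

For the last claim, take the least admissible $k$ for which the bound is below $\rho$. By (3), the algorithm must then halt with a separator. ∎

## 6 A Lower Bound for Randomized Algorithms

We reduce from solving a square Gaussian system. Its right-hand side has norm about $\sqrt m$, and the next lemma says that a small constant residual takes $\Omega(m)$ queries.

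The idea is that after few queries the matrix may still be almost singular. In that event a small residual forces the right-hand side to be nearly orthogonal to a direction of which it is independent.

**Lemma 6 (Gaussian systems).** Let $H$ be an $m\times m$ Gaussian matrix and $b\in\mathbb R^m$ an independent Gaussian vector. Suppose that an algorithm is given $b$, makes $T\le m/4-1$ queries $(y,z)\mapsto(H^\top y,Hz)$, and outputs $x$. Then for every $\eta>0$,
$$\Pr\big[\|Hx+b\|\le\eta\big]\le\sqrt2\,(c_2/c_1)\,\eta .$$

*Proof.* Let the algorithm also query $Hx$. Let $R$ be the span of all the vectors that it has multiplied by $H$. Then let it multiply $H^\top$ by a basis of $HR$, and let $L$ be the span of all the vectors that it has multiplied by $H^\top$. Thus $HR\subseteq L$ and $\dim L\le2T+1$, so $s:=\dim L^\perp\ge m/2$.

Condition on $b$, on the algorithm's coins and on all answers. Each observed number is a linear functional of $H$, chosen as a function of earlier observations. By induction, the component of $H$ orthogonal to these functionals is still standard Gaussian. That component is $H'=P_{L^\perp}HP_{R^\perp}$, viewed as a map from $R^\perp$ to $L^\perp$.

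The subspace $X=\{z:P_LHz=0\}$ is determined by the answers. It has dimension $s$, because $H$ is almost surely invertible. For $z\in X$ we have $Hz=P_{L^\perp}Hz=H'P_{R^\perp}z$, since $HR\subseteq L$. In particular $P_{R^\perp}$ is injective on $X$, and

$$\sigma_{\min}(H)\le\min_{0\ne z\in X}\frac{\|H'P_{R^\perp}z\|}{\|P_{R^\perp}z\|}.$$

Conditionally, the right side is the least singular value of an $s\times s$ Gaussian matrix.

Let $\mathcal E$ be the event that $\|Hx+b\|\le\eta$ and $\|x\|\le\Lambda$. It is determined by what we conditioned on. So for $0<\tau\le1/\sqrt m$, (G3) gives

$$\Pr[\mathcal E\text{ and }\sigma_{\min}(H)\le\tau]\ge\Pr[\mathcal E]\;c_1\tau\sqrt{m/2}. \tag{10}$$

Now drop the conditioning. Let $u$ be a unit vector, depending only on $H$, with $\|H^\top u\|=\sigma_{\min}(H)$. On the event in (10),
$$|\langle u,b\rangle|\le\|Hx+b\|+|\langle H^\top u,x\rangle|\le\eta+\tau\Lambda .$$
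Given $H$, the variable $\langle u,b\rangle$ is standard normal. By (G3), the left side of (10) is therefore at most $c_2\tau\sqrt m\,(\eta+\tau\Lambda)$.

Divide by $\tau$, let $\tau\to0$, and then let $\Lambda\to\infty$. ∎

The factor $\sqrt{\ln n}$ enters because $n$ linear constraints can test the residual on about $\ln n$ coordinates at a time.

**Theorem 4.** If $0<\rho\le1/2$ and $\rho^{-2}\le n\le\exp(\rho^{-1/4})$, then
$$\mathrm{Rand}(n,\rho)=\Theta\Big(\Big(\frac{\sqrt{\ln n}}\rho\Big)^{2/3}\Big).$$

*Proof.* In this range $\ln^3n\le(\sqrt{\ln n}/\rho)^{2/3}$, so Theorem 3 gives the upper bound. For the lower bound we may assume that $\rho$ is below an absolute constant, since one query is always needed.

*Parameters.* Fix an absolute constant $\eta\in(0,1]$ with $\sqrt2(c_2/c_1)\eta<1/2$. Let $j=\lfloor(\ln n)/3\rfloor$, and let $m$ be the largest multiple of $j$ with

$$m\le m^*:=\Big(\frac{\eta\sqrt j}{160\,\rho}\Big)^{2/3}.$$

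For small $\rho$ we have $1\le j\le m^*$, so $m\ge m^*/2$.

*Test directions.* Split the coordinates of $\mathbb R^m$ into $m/j$ groups of size $j$. On the unit sphere of each group take a $1$-net with at most $3^j$ points. This gives at most $(m/j)3^j\le n^{1/3}n^{2/5}\le n$ unit vectors. Repeat some of them to obtain $u_1,\dots,u_n$.

Any $y\in\mathbb R^m$ has norm at least $\sqrt{j/m}\,\|y\|$ on some group. Unit vectors at distance at most $1$ have inner product at least $1/2$. Hence

$$\min_i\langle u_i,y\rangle\le-\tfrac12\sqrt{j/m}\;\|y\|. \tag{11}$$

*The data.* Let $W=[b,H]$, with $b$ and $H$ as in Lemma 6. Let $e_0$ be the first coordinate vector of $\mathbb R^{m+1}$. Put

$$\alpha=\frac{\eta\sqrt j}{16m},\qquad a_i=\alpha e_0+\frac{W^\top u_i}{8\sqrt m}.$$

Given $b$, a query to $A$ can be answered with one query to $H$.

By (G1), $\|W\|\le4\sqrt m$ except with probability $e^{-m/2}$, and then every $\|a_i\|\le1$. The kernel of $W$ is a uniformly random line. With probability at least $0.9$, it contains a unit vector $w^*$ with $\langle e_0,w^*\rangle\ge1/(10\sqrt m)$. In that case, for all $i$,
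$$\langle a_i,w^*\rangle\ge\frac{\alpha}{10\sqrt m}=\frac{\eta\sqrt j}{160\,m^{3/2}}\ge\rho .$$
So with probability at least $0.8$, the points lie in the unit ball and have margin at least $\rho$.

*A separator solves the system.* Suppose that $w=(w_0,w')$ separates the data. Applying (11) to $y=Ww$ gives
$$0<\alpha w_0-\frac{\sqrt j}{16m}\|Ww\| .$$
Thus $w_0>0$ and $\|Ww\|<\eta w_0$. So $x=w'/w_0$ satisfies $\|Hx+b\|<\eta$.

An algorithm for (1) with $T$ queries and success probability $2/3$ therefore produces such an $x$ with probability at least $0.8\cdot\frac23>\frac12$. By Lemma 6, $T>m/4-1$, which is $\Omega((\sqrt{\ln n}/\rho)^{2/3})$. ∎

## 7 Discussion

The smoothed Perceptron's factor $\sqrt{\log n}$ cannot be avoided even with randomization. In the range of Theorem 4, the randomized complexity is exactly the smoothed Perceptron's bound raised to the power $2/3$. Deterministic algorithms must pay $\log n$ in its place, and for very large $n$ they cannot accelerate at all.

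Our results count queries. CSP stores one vector of length $n$ per iteration and solves a convex program over the stored vectors, so we claim no improvement in running time. We have not optimized the large constants in Sec. 5. The upper bounds cover normalized data, while the lower bounds use points in the unit ball whose norms need not all equal one.

Three questions remain open.

1. We do not know $\mathrm{Rand}(n,\rho)$ for $n$ far beyond $\exp(\rho^{-1/4})$. In particular, can a randomized algorithm beat $1/\rho^2$ with no dependence on $n$?
2. RCSP uses the queries $A^\top g$, which in kernel terms are samples of the Gaussian process at the data points. Can its rate be reached using only products with $G$?
3. For Winnow and zero-sum games, both players use a simplex and there is no fixed inner product with which to orthogonalize. Are the deterministic and randomized complexities different there as well?
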